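# Spikes and sines approximately simulate every finite dictionary, for all $\ell^\tau$ norms with $1\le\tau\le2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparsest representations in the classical incoherent dictionaries depend on the exponent of the $\ell^\tau$ norm, for complex coefficients and $1\le\tau\le2$. Given any finite dictionary and any $\varepsilon>0$, the Dirac/Fourier pair in every sufficiently large dimension reproduces its sparse representation problems up to a change of scale and a factor $1+\varepsilon$, through linear maps which do not depend on $\tau$. So do the Dirac/Walsh and Haar/Walsh pairs. So does the union of a regular wavelet frame and a regular Gabor frame, with a fixed constant in place of $1+\varepsilon$. Consequently, the cost of the sparsest representation can follow, with the same accuracy and up to scale, any positive continuous function of $\tau$. The wavelet/Gabor sparseness classes do not form an interpolation scale, and for $\tau<2$ they have no unconditional basis. The main step shows that every unitary matrix describes, approximately, the action of a Walsh matrix on vectors with disjoint supports. It also shows that every operator of Fourier type 2 between complex Banach spaces factors through a Hilbert space.

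Sparse representation, incoherent dictionary, Walsh matrix, Besov space, modulation space, interpolation, Fourier type.

## 1. Introduction

In a redundant dictionary $\mathbf D$, the cost of the sparsest representation of a signal $y$ is
$$|y|_{\mathcal K^\tau(\mathbf D)}:=\inf\{\|x\|_\tau:\ y=\mathbf Dx\}, \tag{1}$$
and the signals of finite cost form the **sparseness class** $\mathcal K^\tau(\mathbf D)$. Throughout, scalars are complex, $1\le\tau\le2$, and $\|x\|_\tau=(\sum_k|x_k|^\tau)^{1/\tau}$. A representation $x$ of $y$ is **$\lambda$-sparsest at $\tau$** if $\|x\|_\tau\le\lambda|y|_{\mathcal K^\tau(\mathbf D)}$. A **finite dictionary** is any finite matrix; its columns need not be normalized.

Gribonval and Nielsen [10] described two situations where the choice of the sparseness measure hardly matters. A representation with very few atoms is the sparsest one for all their admissible measures. In a localized frame, the canonical coefficients of every signal are nearly sparsest for a whole range of $\tau$. They also observed that the second property is lost in "truly" redundant systems, such as the union of a wavelet frame $\mathbf\Psi$ and a Gabor frame $\mathbf G$, whose sparseness class is the sum $B^{1/\tau-1/2}_{\tau,\tau}+M^{\tau,\tau}$ of a Besov space and a modulation space.

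These systems have small coherence and a great deal of symmetry, so one may expect a weaker form of independence to survive. This suggests two questions.

1/ In the Dirac/Fourier or the wavelet/Gabor dictionary, how can the cost (1) vary with $\tau$?

2/ Does the structure of these dictionaries exclude any behavior which occurs in some other dictionary?

We show that, for $1\le\tau\le2$, it excludes nothing. The following notion makes this precise.

**Definition 1.** *A frame or finite dictionary $\mathbf D$ **simulates** a finite dictionary $\mathbf A$ with $K$ atoms, with **distortion** $C$ and **scale** $m>0$, if there are linear maps $L:\mathbb C^K\to\ell^1$ and $Q:\ell^2\to\mathbb C^K$ between their coefficient spaces such that*
$$QL=\mathrm{Id},\qquad L\,\mathrm{Ker}(\mathbf A)\subset\mathrm{Ker}(\mathbf D),\qquad Q\,\mathrm{Ker}(\mathbf D)\subset\mathrm{Ker}(\mathbf A), \tag{2}$$
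*and, for all $1\le\tau\le2$,*
$$\|L\|_{\ell^\tau\to\ell^\tau}\le Cm^{1/\tau},\qquad\|Q\|_{\ell^\tau\to\ell^\tau}\le Cm^{-1/\tau}. \tag{3}$$

One may think of $L$ as replacing each atom of $\mathbf A$ with $m$ atoms of $\mathbf D$, and of $Q$ as averaging over them. Both maps send nearly sparsest representations to nearly sparsest representations, for all $\tau$ at once (Lemma 1).

We say that frames $\mathbf\Psi$ and $\mathbf G$ for $L^2(\mathbb R)$ are **regular** if, with equivalent norms, $\mathcal K^1(\mathbf\Psi)=B^{1/2}_{1,1}$ and $\mathcal K^1(\mathbf G)=M^{1,1}$, and if the canonical analysis operators map these two spaces boundedly into $\ell^1$. This is the case $\tau=1$ of the assumption in [10, Section 3.3]. The Besov space may be homogeneous or inhomogeneous.

**Theorem 1.** *Let $\mathbf A$ be a finite dictionary and $\varepsilon>0$.*

1. *In every sufficiently large dimension, the Dirac/Fourier pair simulates $\mathbf A$ with distortion $1+\varepsilon$. So do the Dirac/Walsh and Haar/Walsh pairs in dimension $2^n$, for all sufficiently large $n$.*
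2. *If $\mathbf\Psi$ and $\mathbf G$ are regular, then $[\mathbf\Psi,\mathbf G]$ simulates $\mathbf A$ with a distortion which depends only on $\mathbf\Psi$ and $\mathbf G$.*

As a result, the cost (1) can be prescribed approximately, up to a factor $m^{1/\tau}$, as a function of $\tau\in[1,2]$. There are signals for which no representation is nearly sparsest at two separated exponents in this range.

Earlier work on the classical pairs gives thresholds below which the $\ell^0$ and $\ell^1$ solutions agree [4, 6], and examples where they differ [7, 5]. These compare exact minimizers of two particular measures. In [11], Gribonval and Nielsen showed that frames with a lower restricted isometry bound, of order proportional to the dimension, have sparseness classes which are interpolation spaces for $\tau\le1$. They also asked when one can compute a single decomposition which is nearly optimal for every $\tau$. Corollary 2 shows that in the classical dictionaries such a decomposition need not exist. Interpolation is known to fail for other intersections of function spaces [15]. We are not aware of an earlier universality theorem for these dictionaries.

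The proof has a consequence outside sparse approximation. Kwapień [16] proved that a Banach space of Fourier type 2 is isomorphic to a Hilbert space. Whether every *operator* of Fourier type 2 factors through a Hilbert space was left open in [18, 13], and Hinrichs [13] showed that the natural finite versions of the two norms are not uniformly equivalent. We know of no later solution. Corollary 4 gives a positive answer for complex spaces.

The paper is organized as follows. Section 2 reduces Theorem 1 to a statement about unitary matrices, which Section 3 proves for the Walsh matrices. In Section 4 we pass to the Dirac/Fourier and wavelet/Gabor dictionaries. Section 5 contains the consequences.

## 2. Simulation of one dictionary by another

In this section we describe what a simulation preserves, and we show that it suffices to simulate pairs of orthonormal bases. Simulations can be composed, and their distortions and scales multiply.

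2.1. **What a simulation preserves.**

**Lemma 1.** *Assume that $\mathbf D$ simulates $\mathbf A$ with distortion $C$ and scale $m$. The formulas $J(\mathbf Ax):=\mathbf DLx$ and $J'(\mathbf Dx'):=\mathbf AQx'$ define linear maps with $J'J=\mathrm{Id}$. For $1\le\tau\le2$ and $y$ in the range of $\mathbf A$:*

1. *$C^{-1}m^{1/\tau}|y|_{\mathcal K^\tau(\mathbf A)}\le|Jy|_{\mathcal K^\tau(\mathbf D)}\le Cm^{1/\tau}|y|_{\mathcal K^\tau(\mathbf A)}$;*
2. *$JJ'$ is a projection of $\mathcal K^\tau(\mathbf D)$ onto the range of $J$, of norm at most $C^2$;*
3. *$L$ maps $\lambda$-sparsest representations of $y$ to $C^2\lambda$-sparsest representations of $Jy$, and $Q$ maps $\lambda$-sparsest representations of $Jy$ to $C^2\lambda$-sparsest representations of $y$.*

*Proof.* By (2), the maps are well defined and $J'J=\mathrm{Id}$. By (3), their norms between the sparseness classes are at most $Cm^{1/\tau}$ and $Cm^{-1/\tau}$. This gives the first two claims. The third follows from the first and from (3). □

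2.2. **Pairs of orthonormal bases.** For a unitary matrix $\mathbf U$ we put $\mathbf D_{\mathbf U}:=[\mathbf I,\mathbf U^{-1}]$. Its kernel consists of the vectors $(g,-\mathbf Ug)$. Every union of two orthonormal bases in finite dimension has this form, after a change of coordinates in the signal space.

**Lemma 2.** *Every finite dictionary $\mathbf A$ is simulated with distortion $1$ by some $\mathbf D_{\mathbf U}$.*

*Proof.* Let $\mathbf P$ be the orthogonal projection onto $\mathrm{Ker}(\mathbf A)$. Take $\mathbf U=\mathbf I-2\mathbf P$, $Lx=(x,x)$ and $Q(u,v)=(u+v)/2$. If $\mathbf Ax=0$ then $Lx=(x,-\mathbf Ux)$, and for every $g$ we have $Q(g,-\mathbf Ug)=\mathbf Pg$. Thus (2) holds, and (3) holds with $m=2$. □

By the row sums and column sums of a matrix we always mean sums of the moduli of its entries.

**Definition 2.** *For unitary matrices $\mathbf U$ and $\mathbf V$, we write $\mathbf U\preceq_C\mathbf V$ if there are $m>0$ and matrices $\mathbf E$, $\widehat{\mathbf E}$, both with row sums at most $C$ and column sums at most $Cm$, such that*
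$$\mathbf V\mathbf E=\widehat{\mathbf E}\,\mathbf U,\qquad\mathbf E^*\mathbf E=m\mathbf I. \tag{4}$$
*We write $\preceq$ for $\preceq_1$.*

Note that (4) implies $\widehat{\mathbf E}^*\widehat{\mathbf E}=m\mathbf I$. When $C=1$, each column satisfies $m=\sum_t|\mathbf E_{tj}|^2\le\sum_t|\mathbf E_{tj}|\le m$. Hence $\mathbf E$ and $\widehat{\mathbf E}$ are **flat**: their columns have disjoint supports, and each has exactly $m$ nonzero entries, all of modulus one. Conversely, two flat matrices which satisfy the first identity in (4) give $\mathbf U\preceq\mathbf V$.

We will use the following rules, all of which follow directly from the definition.

- The relation is transitive and is compatible with tensor products. In both cases the constants multiply.
- If $\mathbf U'$ is obtained from $\mathbf U$ by permuting rows or columns, or by multiplying them by unimodular numbers, then $\mathbf U'\preceq\mathbf U$ and $\mathbf U\preceq\mathbf U'$.
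- We have $\mathbf U\preceq\mathbf U\oplus\mathbf U'$.
- If $\mathbf U_k\to\mathbf U$ in a fixed dimension, then $\mathbf U\preceq_{C_k}\mathbf U_k$ with $C_k\to1$. To see this, take $\mathbf E=\mathbf I$.

**Lemma 3.** *If $\mathbf U\preceq_C\mathbf V$, then $\mathbf D_{\mathbf V}$ simulates $\mathbf D_{\mathbf U}$ with distortion $C$.*

*Proof.* Take $L=\mathbf E\oplus\widehat{\mathbf E}$ and $Q=m^{-1}L^*$. From (4) we get $QL=\mathrm{Id}$ and $\widehat{\mathbf E}^*\mathbf V=\mathbf U\mathbf E^*$, hence (2). Schur's test gives $\|L\|_{\ell^\tau\to\ell^\tau}\le Cm^{1/\tau}$ and $\|L^*\|_{\ell^\tau\to\ell^\tau}\le Cm^{1-1/\tau}$. □

## 3. Universality of the Walsh matrices

Let $\mathbf W_n=(2^{-n/2}(-1)^{\xi\cdot t})_{\xi,t\in\mathbb Z_2^n}$ be the Walsh matrix, so that $\mathbf W_n^2=\mathbf I$. Let $\mathbf F_N=(N^{-1/2}e^{-2\pi i\xi t/N})_{\xi,t\in\mathbb Z_N}$ be the Fourier matrix. The central result of the paper is the following.

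**Theorem 2.** *Let $\mathbf U$ be a unitary matrix and $\varepsilon>0$. Then*

1. *$\mathbf U\preceq_{1+\varepsilon}\mathbf W_n$ for all sufficiently large $n$;*
2. *$\mathbf U\preceq_{1+\varepsilon}\mathbf F_N$ for all sufficiently large $N$.*

This section proves the first part. We denote by $\mathcal W$ the set of unitary matrices $\mathbf U$ such that $\mathbf U\preceq\mathbf W_n$ for some $n$, and by $\overline{\mathcal W}$ its closure, taken in each dimension. The set $\mathcal W$ is stable under tensor products.

We first show that $\overline{\mathcal W}$ contains all unitary convolutions. We deduce that it is stable under a certain quadratic operation, and we then use this operation to amplify a small submatrix of a convolution.

3.1. **Convolutions.** For $|z|=1$ let
$$\mathbf C_z:=\mathbf W_1\,\mathrm{diag}(1,z)\,\mathbf W_1=\frac12\begin{pmatrix}1+z&1-z\\1-z&1+z\end{pmatrix}.$$

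**Lemma 4.** *If $z$ is a root of unity, then $\mathbf C_z\in\mathcal W$.*

*Proof.* Choose $\ell\ge2$ with $z^\ell=1$, and distinct points $x_j$, $j\in\mathbb Z_\ell$, in some group $G=\mathbb Z_2^k$. For $g=(g_0,g_1)\in\mathbb C^2$ define two functions on $G\times G$ by
$$\begin{aligned}
(\mathbf Eg)(x_j,\eta)&=z^{-j}(-1)^{\eta\cdot x_j}\,g_{\eta\cdot(x_j+x_{j+1})},\\
(\widehat{\mathbf E}g)(\eta,x_j)&=z^{-j}(-1)^{\eta\cdot x_j}\,g_{\eta\cdot(x_j+x_{j-1})},
\end{aligned}\qquad j\in\mathbb Z_\ell,\ \eta\in G,$$
and by zero at all other points. The inner products are taken modulo 2. Since $x_j+x_{j+1}\ne0$, both matrices are flat with $m=\ell|G|/2$.

Write $g=(\alpha+\beta,\alpha-\beta)$, so that $\mathbf C_zg=(\alpha+z\beta,\alpha-z\beta)$. Let $f$ be the function on $G\times G$ whose only possibly nonzero values are
$$f(x_j,x_j)=|G|^{1/2}z^{-j}\alpha,\qquad f(x_j,x_{j+1})=|G|^{1/2}z^{-j}\beta.$$
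The Walsh transform of $f$ in the second variable is $\mathbf Eg$. For the first variable, note that the two values of $f(\cdot,x_j)$ are $|G|^{1/2}z^{-j}\alpha$ at $x_j$ and $|G|^{1/2}z^{-j}z\beta$ at $x_{j-1}$. So the transform in that variable is $\widehat{\mathbf E}\mathbf C_zg$. Since $\mathbf W_k^2=\mathbf I$,
$$(\mathbf W_k\otimes\mathbf W_k)\mathbf Eg=(\mathbf W_k\otimes\mathbf I)f=\widehat{\mathbf E}\mathbf C_zg .$$
Thus $\mathbf C_z\preceq\mathbf W_{2k}$. □

**Lemma 5.** *Let $\mathbf\Delta$ be a diagonal matrix whose diagonal entries are roots of unity. Then $\mathbf W_n\mathbf\Delta\mathbf W_n\in\mathcal W$. Consequently, every unitary convolution operator on $\mathbb Z_2^n$ belongs to $\overline{\mathcal W}$.*

*Proof.* Let $G=\mathbb Z_2^n$, and write the entries of $\mathbf\Delta$ as $e^{i\phi(\xi)}$ with $\phi(\xi)\in2\pi\mathbb Q$. Expand $\phi(\xi)=\sum_{a\in G}\theta_a(-1)^{a\cdot\xi}$, where again $\theta_a\in2\pi\mathbb Q$. If $\mathbf T_a$ denotes translation by $a$, then
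$$\mathbf W_n\mathbf\Delta\mathbf W_n=\prod_{a\in G}\exp(i\theta_a\mathbf T_a).$$

We use the standard description of $G$ as a quotient of the cube $\mathbb Z_2^G$, through the surjective homomorphism $p(u)=\sum_au_aa$. The map $\mathbf Eg=g\circ p$ is flat. If $e_a$ are the unit vectors of the cube, then $\mathbf T_{e_a}\mathbf E=\mathbf E\mathbf T_a$. Therefore
$$\mathbf W_n\mathbf\Delta\mathbf W_n\ \preceq\ \prod_{a\in G}\exp(i\theta_a\mathbf T_{e_a})=\bigotimes_{a\in G}e^{i\theta_a}\mathbf C_{\exp(-2i\theta_a)}.$$
The right-hand side is in $\mathcal W$ by Lemma 4. The last claim follows because the roots of unity are dense in the circle. □

3.2. **A stability property.**

**Lemma 6.** *Let $\mathbf Z$ be a diagonal matrix of signs. If $\mathbf U\in\overline{\mathcal W}$, then $\mathbf U^{-1}\mathbf Z\mathbf U\in\overline{\mathcal W}$.*

*Proof.* By continuity we may assume that $\mathbf U\in\mathcal W$. Then $\mathbf W_n\mathbf E=\widehat{\mathbf E}\mathbf U$ with flat matrices, and so $\mathbf W_n\widehat{\mathbf E}=\mathbf E\mathbf U^{-1}$. The columns of $\widehat{\mathbf E}$ have disjoint supports, so there is a diagonal matrix of signs $\mathbf\Delta$ with $\mathbf\Delta\widehat{\mathbf E}=\widehat{\mathbf E}\mathbf Z$. We obtain
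$$(\mathbf W_n\mathbf\Delta\mathbf W_n)\,\mathbf E=\mathbf W_n\widehat{\mathbf E}\,\mathbf Z\mathbf U=\mathbf E\,(\mathbf U^{-1}\mathbf Z\mathbf U).$$
Hence $\mathbf U^{-1}\mathbf Z\mathbf U\preceq\mathbf W_n\mathbf\Delta\mathbf W_n$, and Lemma 5 applies. □

3.3. **Amplification of a submatrix.** By a **reflection** we mean a Hermitian unitary matrix.

**Lemma 7.** *Let $\mathbf B$ be a real symmetric $d\times d$ matrix with constant diagonal and $\sum_{j,k}|\mathbf B_{jk}|\le1$. Then $\mathbf B$ is a principal submatrix of a reflection in $\overline{\mathcal W}$.*

*Proof.* On $\mathbb Z_2^d$, with unit vectors $e_1,\dots,e_d$, consider the convolution
$$\mathbf S:=\mathbf B_{11}\mathbf I+\sum_{j<k}\mathbf B_{jk}\mathbf T_{e_j+e_k}.$$
It is a Hermitian contraction. The sums $e_j+e_k$, $j<k$, are distinct and nonzero, so the submatrix of $\mathbf S$ indexed by $e_1,\dots,e_d$ is $\mathbf B$. The matrix $\mathbf S':=(\mathbf I-\mathbf S^2)^{1/2}$ is also a convolution. Therefore
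$$\begin{pmatrix}\mathbf S&i\mathbf S'\\i\mathbf S'&\mathbf S\end{pmatrix}$$
is a unitary convolution on $\mathbb Z_2^{d+1}$, and it lies in $\overline{\mathcal W}$ by Lemma 5. Changing the sign of the second block of columns gives the required reflection. □

The next step is the doubling identity behind amplitude amplification in quantum computing [3, 2, 17].

**Lemma 8.** *If $\mathbf B$ is a principal submatrix of a reflection in $\overline{\mathcal W}$, then so is $2\mathbf B^2-\mathbf I$.*

*Proof.* Let $\mathbf R$ be the reflection, and let $\mathbf P$ be the coordinate projection which selects $\mathbf B$. The matrix $\mathbf R':=\mathbf R(2\mathbf P-\mathbf I)\mathbf R$ is a reflection, and it is in $\overline{\mathcal W}$ by Lemma 6. Since $\mathbf R^2=\mathbf I$, we have $\mathbf P\mathbf R'\mathbf P=2(\mathbf P\mathbf R\mathbf P)^2-\mathbf P$. □

*Proof of Theorem 2(1).* Define
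$$\mathbf O:=\begin{pmatrix}\mathrm{Re}\,\mathbf U&-\mathrm{Im}\,\mathbf U\\\mathrm{Im}\,\mathbf U&\mathrm{Re}\,\mathbf U\end{pmatrix},\qquad\mathbf H:=\begin{pmatrix}0&\mathbf O^T\\\mathbf O&0\end{pmatrix}.$$
The matrix $\mathbf O$ is orthogonal. The flat map $\mathbf Eg=(g,-ig)$ satisfies $\mathbf O\mathbf E=\mathbf E\mathbf U$, and $\mathbf H$ is a row permutation of $\mathbf O\oplus\mathbf O^T$. Hence $\mathbf U\preceq\mathbf O\preceq\mathbf H$.

The matrix $\mathbf H$ is a real reflection with zero diagonal. So, for a sufficiently large integer $r\ge2$, Lemma 7 applies to
$$\mathbf B_0:=\sin(\pi/2^r)\,\frac{\mathbf I-\mathbf H}{2}.$$
On the eigenspaces where $\mathbf H=1$ and $\mathbf H=-1$, the matrix $\mathbf B_0$ equals $\cos(\pi/2)$ and $\cos(\pi/2-\pi/2^r)$, respectively. The recursion $\mathbf B_{j+1}=2\mathbf B_j^2-\mathbf I$ doubles these angles. After $r$ steps the two eigenvalues are $\cos(2^{r-1}\pi)=1$ and $\cos(2^{r-1}\pi-\pi)=-1$. That is, $\mathbf B_r=\mathbf H$.

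By Lemma 8, $\mathbf H$ is a principal submatrix of some $\mathbf R\in\overline{\mathcal W}$. Both matrices are unitary, so $\mathbf H$ is a direct summand of $\mathbf R$, and $\mathbf U\preceq\mathbf R$. Approximating $\mathbf R$ by elements of $\mathcal W$ gives $\mathbf U\preceq_{1+\varepsilon}\mathbf W_n$ for some $n$.

Finally, both $(1,i)$ and its image under $\mathbf W_1$ have unimodular entries. The map $g\mapsto g\otimes(1,i)$ therefore shows that $\mathbf W_n\preceq\mathbf W_{n+1}$, and the conclusion holds for all larger $n$. □

**Remark 1.** One cannot take $\varepsilon=0$ in general. Suppose that $\mathbf U\preceq\mathbf W_n$, and let $\mathbf P$ and $\widehat{\mathbf P}$ be the projections onto the supports of column $k$ of $\mathbf E$ and column $j$ of $\widehat{\mathbf E}$. Then $|\mathbf U_{jk}|^2$ is an eigenvalue of the rational matrix $\mathbf P\mathbf W_n\widehat{\mathbf P}\mathbf W_n\mathbf P$, so it must be algebraic.

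## 4. The classical incoherent dictionaries

In this section we transfer the result from the Walsh matrices to the Fourier matrices, and from these to wavelet and Gabor frames. We write $e(\theta)=e^{2\pi i\theta}$.

4.1. **The Dirac/Fourier pair.** By transitivity, Theorem 2(2) follows from the next proposition. Its proof uses the familiar fact that, on modulated chirps, the Fourier transform acts as a quadratic multiplier.

**Proposition 1.** *For every $n$ and $\varepsilon>0$, we have $\mathbf W_n\preceq_{1+\varepsilon}\mathbf F_N$ for all sufficiently large $N$.*

*Proof.* Since
$$\mathbf C_{-i}=\tfrac{1-i}{\sqrt2}\,\mathrm{diag}(1,i)\,\mathbf W_1\,\mathrm{diag}(1,i),$$
we may replace $\mathbf W_n$ with $\mathbf C:=\mathbf C_{-i}^{\otimes n}$.

*A model on the torus.* For $s\in\{0,1\}^n$, let $\phi_s$ be the Fejér mean, of degree $M$ in each variable, of the indicator function of the cube $s/2+[0,1/2)^n\subset\mathbb T^n$. These trigonometric polynomials are nonnegative, have integral $2^{-n}$, and add up to $1$. The matrix $\mathbf\Gamma:=(2^n\int\phi_s\phi_{s'})_{s,s'}$ tends to $\mathbf I$ as $M\to\infty$.

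Let $\mathcal T$ be the Fourier multiplier with symbol $\prod_j(-i)^{\nu_j^2}$, $\nu\in\mathbb Z^n$. In each variable it equals $\frac{1-i}2$ times the identity plus $\frac{1+i}2$ times translation by $1/2$. Hence
$$\mathcal T\phi_s=\sum_{s'}\mathbf C_{s's}\,\phi_{s'}. \tag{5}$$

*Choice of frequencies.* Fix $M$. We claim that there are vectors $h=h(N)\in\mathbb Z^n$ such that, modulo $1$ and as $N\to\infty$,
$$h_j^2/N\to1/8,\qquad h_jh_k/N\to0\quad(j\ne k), \tag{6}$$
and such that, for large $N$,
$$2\nu\cdot h\not\equiv0\pmod N\quad\text{whenever }0<\|\nu\|_\infty\le2M. \tag{7}$$

Take $h$ uniformly at random in $\mathbb Z_N^n$. A fixed nonzero integer linear form in $h$ vanishes modulo $N$ with probability $O(1/N)$. So (7) holds with probability tending to one. If $q$ is a nonzero integer quadratic form with Hessian $\mathbf M$, squaring and differencing gives
$$\big|\mathbb E\,e(q(h)/N)\big|^2\le\mathbb P(\mathbf Mh\equiv0 \bmod N)=O(1/N).$$
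By Weyl's criterion, $(h_jh_k/N)_{j\le k}$ is asymptotically equidistributed modulo $1$. The claim follows.

*The embedding.* The chirp $b(t)=\exp(\pi it(t+N)/N)$ is $N$-periodic and satisfies $b(t+u)=b(t)b(u)e(ut/N)$. With $\hat b=\mathbf F_Nb$, this gives
$$\mathbf F_N\big[b\,e(u\,\cdot/N)\big](\xi)=\overline{b(u)}\,\hat b(\xi)\,e(u\xi/N). \tag{8}$$
The left-hand side is $\hat b(\xi-u)$. So $|\hat b|$ is constant, and it equals $1$ by Plancherel's formula. For $u=2\nu\cdot h$, (6) yields
$$\overline{b(u)}=e\big(-2(\nu\cdot h)^2/N\big)\longrightarrow\prod_j(-i)^{\nu_j^2}. \tag{9}$$

Let $\mathbf\Phi$ be the $N\times2^n$ matrix with entries $\phi_s(2th/N)$, and put $m=2^{-n}N$. Its row sums equal $1$. By (7), its column sums equal $m$ and $\mathbf\Phi^*\mathbf\Phi=m\mathbf\Gamma$. Put $\mathbf E_0=\mathrm{diag}(b)\mathbf\Phi$. Equations (5), (8) and (9) show that
$$\mathbf F_N\mathbf E_0\mathbf C^{-1}=\mathrm{diag}(\hat b)\mathbf\Phi+o(1),$$
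uniformly in the entries as $N\to\infty$. This matrix therefore has row sums at most $1+o(1)$ and column sums at most $(1+o(1))m$. The matrices
$$\mathbf E:=\mathbf E_0\mathbf\Gamma^{-1/2},\qquad\widehat{\mathbf E}:=(\mathbf F_N\mathbf E_0\mathbf C^{-1})(\mathbf C\mathbf\Gamma^{-1/2}\mathbf C^{-1})$$
satisfy (4). They meet the required bounds if we first take $M$ large, so that $\mathbf\Gamma$ is close to $\mathbf I$, and then take $N$ large. □

4.2. **The wavelet/Gabor dictionary.**

**Proposition 2.** *If $\mathbf\Psi$ and $\mathbf G$ are regular, then $\mathbf D=[\mathbf\Psi,\mathbf G]$ simulates $\mathbf D_{\mathbf F_N}$ for every $N$, with scale $1$ and a distortion independent of $N$.*

*Proof.* Choose $w$ with $\|w\|_{L^2}=1$ and $\hat w\in C_c^\infty((0,1))$. The functions $w_l(t)=w(t)e(lt)$, $l\in\mathbb Z$, are then orthonormal. Choose $\beta\in C_c^\infty((1,3))$ with $\sum_{j\in\mathbb Z}|\beta(u+j)|^2=1$ for all $u$. The formula
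$$\mathcal Ug:=\sum_{l\in\mathbb Z}\beta(l/N)\,(\mathbf F_Ng)(l\bmod N)\,w_l$$
defines an isometry from $\mathbb C^N$ into $L^2(\mathbb R)$. We claim that, with constants independent of $N$,
$$\|\mathcal U\mathbf F_N^{-1}v\|_{M^{1,1}}\lesssim\|v\|_1,\qquad\|\mathbf F_N\mathcal U^*f\|_1\lesssim\|f\|_{M^{1,1}}, \tag{10}$$
$$\|\mathcal Uu\|_{B^{1/2}_{1,1}}\lesssim\|u\|_1,\qquad\|\mathcal U^*f\|_1\lesssim\|f\|_{B^{1/2}_{1,1}}. \tag{11}$$

Each residue class modulo $N$ contributes at most two terms to the sum defining $\mathcal U$. So (10) follows from the standard facts $\|w_l\|_{M^{1,1}}=\|w\|_{M^{1,1}}$ and $\sum_l|\langle f,w_l\rangle|\lesssim\|f\|_{M^{1,1}}$ [12, Chapters 11 and 12].

For (11), Poisson's formula gives, for the spike $\delta_s$,
$$\mathcal U\delta_s(t)=N^{1/2}w(t)\sum_{j\equiv s\ (\mathrm{mod}\ N)}\check\beta(Nt-j),$$
where $\check\beta$ is the inverse Fourier transform of $\beta$. Since $w$ and $\check\beta$ are Schwartz functions,
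$$\|\mathcal U\delta_s\|_{L^1}\lesssim N^{-1/2},\qquad\sup_t\sum_{s\in\mathbb Z_N}|\mathcal U\delta_s(t)|\lesssim N^{1/2}. \tag{12}$$
The spectrum of $\mathcal U\delta_s$ lies in $[N,3N]$. Recall that $\|f\|_{B^{1/2}_{1,1}}\asymp\sum_j2^{j/2}\|f_j\|_{L^1}$, where the $f_j$ are the Littlewood–Paley pieces of $f$. Only a bounded number of these pieces have spectrum meeting $[N,3N]$, and for them $2^j\asymp N$. The two estimates in (12) thus give the two estimates in (11).

With $\widetilde{\mathbf\Psi}^*$ and $\widetilde{\mathbf G}^*$ the canonical analysis operators, set
$$L(u,v):=\big(\widetilde{\mathbf\Psi}^*\mathcal Uu,\ \widetilde{\mathbf G}^*\mathcal U\mathbf F_N^{-1}v\big),\qquad Q(a,c):=\big(\mathcal U^*\mathbf\Psi a,\ \mathbf F_N\mathcal U^*\mathbf Gc\big).$$
Then $QL=\mathrm{Id}$, $\mathbf DL=\mathcal U\mathbf D_{\mathbf F_N}$ and $\mathbf D_{\mathbf F_N}Q=\mathcal U^*\mathbf D$, which gives (2). The maps $L$ and $Q$ are uniformly bounded on $\ell^2$ by the frame property. They are uniformly bounded on $\ell^1$ by regularity, (10) and (11). The Riesz–Thorin theorem gives (3). □

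*Proof of Theorem 1.* For the Dirac/Fourier and Dirac/Walsh pairs, combine Lemma 2, Theorem 2 and Lemma 3.

In dimension $2^{n+1}$, the Haar vectors of the finest scale span the same subspace as one half of the Walsh vectors. On this subspace the change of basis is $\mathbf W_n$, up to ordering. So $\mathbf W_n$ is a direct summand of the full change of basis, and Lemma 3 applies again.

For the second part, apply the first with $\varepsilon=1$ and compose with Proposition 2. □

**Remark 2.** Theorem 1 is not a consequence of small coherence. For a random orthogonal matrix $\mathbf V$, Kashin's theorem [14] shows that, with high probability, the $\ell^1$ norm on $\mathrm{Ker}(\mathbf D_{\mathbf V})$ is equivalent to a Euclidean norm, with an absolute constant. The kernel of $[\mathbf I_n,\mathbf I_n]$ is isometric to $\ell^1_n$. Hence $\mathbf D_{\mathbf V}$ cannot simulate these dictionaries with a distortion bounded in $n$, however large its own dimension is.

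## 5. Consequences

We now use Theorem 1 to describe the dependence on $\tau$ and the structure of the sparseness classes. We then apply Theorem 2 to operators between Banach spaces.

5.1. **Dependence on the exponent.** In this subsection, $\mathbf D$ and $C$ are as in one of two cases.

- $\mathbf D$ is one of the three pairs in Theorem 1(1), and $C>1$ is arbitrary. The dimension is sufficiently large in terms of $C$ and the data of the statement.
- $\mathbf D$ is a regular wavelet/Gabor dictionary, and $C$ depends only on $\mathbf D$.

**Corollary 1.** *Let $\omega$ be a positive continuous function on $[1,2]$. There are a signal $y$, a number $m>0$ and a rank-one operator $T$ such that, for all $1\le\tau\le2$,*
$$C^{-1}\le\frac{|y|_{\mathcal K^\tau(\mathbf D)}}{m^{1/\tau}\,\omega(\tau)}\le C,\qquad C^{-1}\le\frac{\|T\|_{\mathcal K^\tau(\mathbf D)\to\mathcal K^\tau(\mathbf D)}}{\omega(\tau)}\le C.$$

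Some factor such as $m^{1/\tau}$ is needed in the first estimate, because the cost (1) is non-increasing in $\tau$.

*Proof.* We first construct a finite dictionary for which both estimates hold with $C$ arbitrarily close to $1$. Put $s=1/\tau$, let $\tau'$ be the conjugate exponent, and define
$$h_\tau(v):=\|(e^v,e^{-v})\|_{\tau'}^{-\tau},\qquad H(\tau):=\int_{\mathbb R}h_\tau(v)\,dv.$$
The function $h_\tau(v)$ is jointly continuous and $0<h_\tau(v)\le e^{-|v|}$. So $H$ is positive and continuous. Choose a positive continuous function $c$ on $[0,2]$ with $c(1/\tau)^\tau H(\tau)=\omega(\tau)^\tau$ for $1\le\tau\le2$.

Let $M=e^{2\kappa}$ be a large integer and $u\in[0,2]$. In $\mathbb C^M$, let $\mathbf A_u$ consist of the $M$ atoms $e^{\kappa u}\delta_i$ and the atom $e^{-\kappa u}\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. A representation of $\mathbf 1$ has coefficient $(1-\theta)e^{-\kappa u}$ on each of the first $M$ atoms and $\theta e^{\kappa u}$ on the last, for some $\theta\in\mathbb C$. With $v=\kappa(s-u)$, Hölder's inequality and its equality case give
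$$|\mathbf 1|^\tau_{\mathcal K^\tau(\mathbf A_u)}=e^\kappa\min_\theta\big\|\big((1-\theta)e^{v},\theta e^{-v}\big)\big\|_\tau^\tau=e^\kappa h_\tau(v).$$

Let $\mathbf A$ be the direct sum of the dictionaries $\mathbf A_{j/k}$, $0\le j\le2k$, and let $y_0$ have components $c(j/k)\mathbf 1$. With $\mu=\lceil ke^\kappa/\kappa\rceil$, Riemann sums give
$$\mu^{-1}|y_0|^\tau_{\mathcal K^\tau(\mathbf A)}\longrightarrow\kappa\int_0^2c(u)^\tau h_\tau(\kappa(s-u))\,du\qquad(k\to\infty).$$
As $\kappa\to\infty$, the right-hand side tends to $c(s)^\tau H(\tau)=\omega(\tau)^\tau$. Both limits are uniform in $\tau\in[1,2]$. This gives the first estimate for $y_0$.

Now add the $\mu\times\mu$ identity matrix to $\mathbf A$ as a further direct summand, and let $\varphi$ be the average of the $\mu$ new coordinates. This functional has norm $\mu^{-1/\tau}$. So $T_0:=\varphi(\cdot)\,y_0$ satisfies the second estimate.

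Finally, apply Theorem 1 and Lemma 1 to the enlarged dictionary, and take $y=Jy_0$ and $T=JT_0J'$. For the lower bound on $\|T\|$, use $T_0=J'TJ$. □

**Corollary 2.** *Let $\lambda\ge1$ and $\delta>0$. There is a signal none of whose representations in $\mathbf D$ is $\lambda$-sparsest at two exponents $\sigma,\tau\in[1,2]$ with $|\sigma-\tau|\ge\delta$.*

*Proof.* Apply Corollary 1 with $\omega(\tau)=\exp(-\Lambda/\tau^2)$. Suppose that $x$ is $\lambda$-sparsest at $\sigma$ and at $\tau$, and define $\eta$ by $2/\eta=1/\sigma+1/\tau$. Hölder's inequality gives
$$C^{-1}m^{1/\eta}\omega(\eta)\le\|x\|_\eta\le(\|x\|_\sigma\|x\|_\tau)^{1/2}\le\lambda Cm^{1/\eta}(\omega(\sigma)\omega(\tau))^{1/2}.$$
Hence $\frac\Lambda4(1/\sigma-1/\tau)^2\le\log(\lambda C^2)$. For $\Lambda$ large, this forces $|\sigma-\tau|<\delta$. □

5.2. **The wavelet/Gabor sparseness classes.**

**Corollary 3.** *Let $\mathbf D=[\mathbf\Psi,\mathbf G]$ with $\mathbf\Psi$ and $\mathbf G$ regular.*

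1. *For $1\le\sigma<\eta<\tau\le2$, the class $\mathcal K^\eta(\mathbf D)$ is not an interpolation space between $\mathcal K^\sigma(\mathbf D)$ and $\mathcal K^\tau(\mathbf D)$.*
2. *The space $\mathcal K^1(\mathbf D)=B^{1/2}_{1,1}+M^{1,1}$ contains uniformly isomorphic and uniformly complemented copies of all finite-dimensional normed spaces.*
3. *For $1\le\tau<2$, the class $\mathcal K^\tau(\mathbf D)$ is not isomorphic to a complemented subspace of a Banach space with an unconditional basis.*

*Proof.* (1) An interpolation space would satisfy a bound $\|T\|_\eta\le C'\max(\|T\|_\sigma,\|T\|_\tau)$ on operator norms [1, Chapter 3]. This contradicts Corollary 1, applied with $\omega(\sigma)=\omega(\tau)=1$ and $\omega(\eta)$ large.

(2) If the atoms of $\mathbf A$ form a $1/2$-net of the unit sphere of a normed space, its norm is within a factor $2$ of the norm of $\mathcal K^1(\mathbf A)$. Apply Theorem 1 and Lemma 1.

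(3) We use an argument of Gordon–Lewis type [9, 8]. By Kashin's theorem [14], there are subspaces $X\subset\mathbb C^n$ with $\dim X\ge n/2$ on which $\|x\|_1\gtrsim\sqrt n\,\|x\|_2$. Let $\mathbf A$ have row space $X$. The dual of $\mathcal K^\tau(\mathbf A)$ is then $X$ with the norm $\|\cdot\|_q$, where $q=\tau'>2$.

Suppose that the claim fails. By Theorem 1, Lemma 1 and transposition, the identity of $(X,\|\cdot\|_q)$ is a sum $\sum_j\langle\cdot,f_j\rangle x_j$, with $f_j,x_j\in X$, such that
$$\Big\|\sum_j\epsilon_j\langle\cdot,f_j\rangle x_j\Big\|\le\Lambda\quad\text{whenever all }|\epsilon_j|\le1,$$
where $\Lambda$ does not depend on $n$. Choosing the $\epsilon_j$ to align the terms in one coordinate, and then summing over the coordinates, we get
$$\sum_j|\langle x,f_j\rangle|\,\|x_j\|_1\le\Lambda n\|x\|_q,\qquad x\in X.$$
Average this over a standard Gaussian vector $x$ of $X$, for which $\mathbb E\|x\|_q\lesssim n^{1/q}\sqrt{\log n}$. We obtain
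$$\frac n2\le\sum_j\langle x_j,f_j\rangle\le\sum_j\|x_j\|_2\|f_j\|_2\lesssim\Lambda\,n^{1/2+1/q}\sqrt{\log n},$$
which is false for large $n$. □

If the canonical coefficients of a frame are nearly sparsest at $\tau$ for all signals, its sparseness class is isomorphic to a complemented subspace of $\ell^\tau$. So for $1\le\tau<2$, no such frame, and in particular no Riesz basis, has the same sparseness class as the wavelet/Gabor union.

5.3. **Operators of Fourier type 2.** Let $T:X\to Y$ be a bounded operator between complex Banach spaces. For an $n\times n$ matrix $\mathbf U$, denote by $\|\mathbf U\otimes T\|$ the norm of $(x_k)\mapsto(\sum_k\mathbf U_{jk}Tx_k)$ from $\ell^2_n(X)$ to $\ell^2_n(Y)$. The operator has **Fourier type 2** if $\sup_N\|\mathbf F_N\otimes T\|<\infty$; equivalent definitions are given in [18].

Let $\gamma_2(T)$ be the infimum of $\|T_1\|\|T_2\|$ over all factorizations $T=T_2T_1$ through a Hilbert space, and let it be $\infty$ if there is none. We use the classical criterion [16], [19, Chapter 2]
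$$\gamma_2(T)=\sup\{\|\mathbf U\otimes T\|:\ \mathbf U\text{ unitary, of any size}\}. \tag{13}$$

**Corollary 4.** *For every bounded operator $T$ between complex Banach spaces,*
$$\sup_N\|\mathbf F_N\otimes T\|=\sup_n\|\mathbf W_n\otimes T\|=\gamma_2(T).$$
*In particular, $T$ has Fourier type 2 if and only if it factors through a Hilbert space.*

*Proof.* If $\mathbf U\preceq_C\mathbf V$, then $\mathbf U=m^{-1}\widehat{\mathbf E}^*\mathbf V\mathbf E$. Schur's test only involves the moduli of the entries. So $\mathbf E$ and $\widehat{\mathbf E}^*$ have norm at most $C\sqrt m$ on vector-valued $\ell^2$ spaces as well. Hence $\|\mathbf U\otimes T\|\le C^2\|\mathbf V\otimes T\|$, and the result follows from Theorem 2 and (13). □

## 6. Conclusion

For $1\le\tau\le2$, the sparse representation problems of every finite dictionary reappear, up to scale and a small distortion, in the Dirac/Fourier, Dirac/Walsh and Haar/Walsh pairs of large dimension. They reappear with bounded distortion in every regular wavelet/Gabor dictionary. Thus the symmetry and incoherence of these dictionaries do not restore, for general signals, the independence of the exponent found in [10] for localized frames.

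The result has two limitations. First, each use of Lemma 6 in our construction increases the dimension at least exponentially, so we obtain no useful bound on the dimension in Theorem 1. Second, the map $Q$ is an averaging operator, and its estimate relies on convexity. We do not know whether Theorem 1 holds for $0<\tau<1$, or for the other non-convex sparseness measures of [10].
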